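# Inverse Dynamics in Structured Reproducing Kernel Hilbert Space: A Proof by Counting Time Derivatives

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the theorem of Cheng, Huang, Hsu, Lai, and Cheng that one finite-dimensional reproducing kernel Hilbert space contains the inverse dynamics of every serial rigid-body robot with $N$ rotary joints. Earlier proofs compute the torque and inspect its parts. We show that no such computation is needed. Up to a constant, the Lagrangian already lies in the target space, and the Euler-Lagrange operator preserves the two quantities that define this space: frequency and the number of time derivatives. The exact dimension of the space, a covering number bound, and a consistency statement follow by short additional arguments.**

***Index Terms*—Euler-Lagrange Operator, Inverse Dynamics, Reproducing Kernel Hilbert Space, Trigonometric Polynomials.**

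## I. Introduction

Model-based control of a robot relies on inverse dynamics, the map from a desired motion to the torque that produces it. To learn this map from few samples, one wants a small hypothesis space that contains it whatever the kinematic and inertial parameters are.

According to how this space is represented, earlier work divides into *explicit bases* and *kernels*. Explicit bases of trigonometric products have been used for kinematics [4] and dynamics [5], [6], but they grow exponentially with the degrees of freedom (DOF). Kernels avoid listing the basis. Cheng *et al.* [1] constructed a finite-dimensional reproducing kernel Hilbert space (RKHS) $\mathcal H_{pol}$ with an inexpensive kernel and proved that it contains the inverse dynamics. Dalla Libera and Carli [2] proved a related polynomial characterization that allows prismatic joints, and Giacomuzzo *et al.* [3] treated the energies by similar arguments.

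The proofs closest to ours, [1] and [2], both calculate the torque. The proof in [1, Appendix A] differentiates a tensor-product feature map, separates four contributions, writes each with Kronecker products, and passes to adjoints. The proof in [2] follows polynomial degrees through the linear and angular Jacobians, the inertia matrix, the Christoffel symbols, and the gravity vector.

In this paper, we prove the main theorem of [1], its Theorem 1, by invariance. We describe $\mathcal H_{pol}$ by frequencies and numbers of time derivatives, and observe that the Euler-Lagrange operator changes neither. Inertial, Coriolis, and gravitational torques are thereby handled together, and none of them is evaluated. The ingredients are classical. Grading by the number of derivatives is standard in the formal calculus of variations (e.g., [7]), and its mechanical counterpart is Hollerbach's time-scaling law [8]. Writing energies as integrals over material points comes from the Uicker-Kahn formulation (see [9]). Our contribution is to notice that these ideas reduce the theorem to a count.

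Section II proves the theorem and then bounds the complexity of $\mathcal H_{pol}$. Section III draws a consequence for learning, Section IV discusses the argument, and Section V concludes. The main proof is complete at the end of Section II.B and uses no result of [1]–[3].

## II. Structured Reproducing Kernel Hilbert Space as an Invariant Space

For an $N$-DOF robot, let $x=(q,\dot q,\ddot q)\in\mathbb R^{3N}$ be the state and $\mathbb N_N:=\{1,\dots,N\}$. As in [1], the robot is serial and its joints are rotary. We prove all inclusions on $\mathbb R^{3N}$, so they also hold after restriction to a compact set of states $\mathcal X$. We allow complex coefficients when using exponentials. Because the spaces and operators are defined over $\mathbb R$, the real statements follow by taking real parts.

### A. Euler-Lagrange Formulation

Let $\mu$ be the mass distribution of the links, $r(q)\in\mathbb R^3$ the position of a material point, and $g$ the gravitational acceleration. The Lagrangian is $L=T-U$, in which

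$$T=\frac12\int\|\dot r\|^2\,d\mu,\qquad U=-\int g\cdot r\,d\mu. \tag{1}$$

The torque of joint $n\in\mathbb N_N$ is $\tau_n=E_nL$, in which

$$E_n:=\frac{d}{dt}\frac{\partial}{\partial\dot q_n}-\frac{\partial}{\partial q_n},\qquad \frac d{dt}=\sum_{j\in\mathbb N_N}\Big(\dot q_j\frac{\partial}{\partial q_j}+\ddot q_j\frac{\partial}{\partial\dot q_j}\Big) \tag{2}$$

act on functions of $(q,\dot q)$. The operator $E_n$ is denoted $T_n$ in [1].

### B. Finite-Dimensional Space of Rigid-Body Dynamics

We recall the spaces of [1]. A kernel $\Phi(x)\cdot\Phi(x')$ with finitely many features has the RKHS $\{w\cdot\Phi\}$, in which the norm of a function is the least $\|w\|$ representing it [10, Theorem 4.21]. Adding kernels concatenates their features, and multiplying kernels multiplies their features pairwise. Hence, on spaces of functions of $x$, $\oplus$ gives the sum and $\otimes$ gives the span of pointwise products.

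Let $\mathcal H_{\ddot q}$, $\mathcal H_{\dot q\otimes\dot q}$, and $\mathcal H_\psi$ have the kernels

$$k_{\ddot q}=\frac{\ddot q\cdot\ddot q'}{N},\qquad k_{\dot q\otimes\dot q}=\frac{(\dot q\cdot\dot q')^2}{N^2},\qquad k_\psi=\prod_{j\in\mathbb N_N}\big(1+\cos(q_j-q_j')\big). \tag{3}$$

They are spanned, respectively, by the $\ddot q_a$, by the $\dot q_a\dot q_b$, and by the products that take one factor from $\{1,\cos q_j,\sin q_j\}$ for each $j$. The nonconstant products span the orthogonal complement of the constants in $\mathcal H_\psi$, written $\mathcal H_\psi\setminus\mathcal H_1$. Define

$$\mathcal H_T:=\mathcal H_{\dot q\otimes\dot q}\otimes\mathcal H_\psi\otimes\mathcal H_\psi,\qquad \mathcal H_U:=\mathcal H_\psi, \tag{4}$$

$$\mathcal H_{pol}:=\big[(\mathcal H_{\ddot q}\oplus\mathcal H_{\dot q\otimes\dot q})\otimes\mathcal H_\psi\otimes\mathcal H_\psi\big]\oplus(\mathcal H_\psi\setminus\mathcal H_1). \tag{5}$$

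**Definition 1**

*A* term *is a function $e^{\mathrm i\nu\cdot q}\,p(\dot q,\ddot q)$, in which $\nu\in\mathbb Z^N$ and $p$ is a monomial. Its* frequency *is $\nu$. Its* weight *is the number of dots in $p$: one for each factor $\dot q_a$ and two for each factor $\ddot q_a$. We write $|\nu|:=\max_j|\nu_j|$.*

**Proposition 1**

*The spaces (4) and (5) are spanned by the following terms.*

- *$\mathcal H_U$: all terms of weight 0 with $|\nu|\le1$.*
- *$\mathcal H_T$: all terms of weight 2 with $|\nu|\le2$ that do not contain $\ddot q$.*
- *$\mathcal H_{pol}$: all terms of weight 2 with $|\nu|\le2$, and all terms of weight 0 with $|\nu|=1$.*

*Proof:* The pairs $\{\cos q_j,\sin q_j\}$ and $\{e^{\mathrm iq_j},e^{-\mathrm iq_j}\}$ have the same span. Thus $\mathcal H_\psi$ is spanned by the $e^{\mathrm i\nu\cdot q}$ with $|\nu|\le1$, and $\mathcal H_\psi\setminus\mathcal H_1$ by those with $|\nu|=1$. Frequencies add under multiplication, so $\mathcal H_\psi\otimes\mathcal H_\psi$ is spanned by those with $|\nu|\le2$. Finally, the monomials with two dots are exactly $\ddot q_a$ and $\dot q_a\dot q_b$. □

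The next proposition connects these spaces to robots.

**Proposition 2**

*The energies (1) satisfy $T\in\mathcal H_T$ and $U\in\mathcal H_U$.*

*Proof:* In homogeneous coordinates, a point $\xi$ fixed in link $\ell$ has position $A_1(q_1)\cdots A_\ell(q_\ell)\xi$. Each $A_j$ is a rotation through $q_j$ composed with constant rigid motions, so its entries are combinations of $1,\cos q_j,\sin q_j$. Each joint occurs at most once in the product, so the coordinates of $r$ lie in $\mathcal H_\psi$. Those of $\dot r$ are then combinations of $e^{\mathrm i\nu\cdot q}\dot q_a$ with $|\nu|\le1$. Hence $g\cdot r\in\mathcal H_U$ and $\|\dot r\|^2\in\mathcal H_T$. Integration over $\xi$ affects only the coefficients. □

**Theorem 1** ([1, Theorem 1])

*For every $n\in\mathbb N_N$,*

$$E_n(\mathcal H_T\oplus\mathcal H_U)\subseteq\mathcal H_{pol}. \tag{6}$$

*In particular, every joint torque of the robot lies in $\mathcal H_{pol}$.*

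*Proof:* Acting on a term, $\partial/\partial q_j$ multiplies it by $\mathrm i\nu_j$, and $\partial/\partial\dot q_j$ removes one dot or gives zero. By (2), $d/dt$ therefore adds one dot. None of these operations changes the frequency. Consequently, *$E_n$ maps a term to a combination of terms of the same frequency and the same weight.*

By Proposition 1, membership of a term in the spanning set of $\mathcal H_{pol}$ depends only on its frequency and weight. This set includes every spanning term of $\mathcal H_T\oplus\mathcal H_U$ except the constant $1$, and $E_n1=0$. This proves (6), and Proposition 2 gives the last assertion. □

### C. Complexity of Learning

Proposition 1 also gives the dimension, and shows that the upper bound in [1, Corollary 1] is attained.

**Corollary 1**

*On $\mathcal X$, the dimension of $\mathcal H_{pol}$ is at most*

$$D:=\Big(N+\frac{N(N+1)}2\Big)5^N+3^N-1, \tag{7}$$

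*with equality if $\mathcal X$ has nonempty interior.*

*Proof:* Proposition 1 lists $D$ terms. Distinct terms are linearly independent on $\mathbb R^{3N}$ and, being analytic, on every nonempty open set. □

For $\sigma\ge0$, put $\theta:=(1+\sigma)^{-1}$ and $c:=(1+\theta)^{-N}$. The kernel used for learning in [1] is

$$k_{pol}=(k_{\ddot q}+\theta k_{\dot q\otimes\dot q})k_{\psi\sigma}^2+k_{\psi\sigma}-c,\qquad k_{\psi\sigma}:=c\prod_{j\in\mathbb N_N}\big(1+\theta\cos(q_j-q_j')\big). \tag{8}$$

For finite $\sigma$, its features are positive multiples of those defining (5). Hence $\sigma$ changes only the norm, and Theorem 1 applies to the whole family.

Let $B_R$ be the closed ball of radius $R$ in this norm. Let $\mathcal N(B_R,\eta)$ be the least number of balls of radius $\eta$ in $C(\mathcal X)$, centered in $B_R$, that cover it.

**Theorem 2**

*Normalize $\|\dot q\|_\infty,\|\ddot q\|_\infty\le1$ on $\mathcal X$, as in [1, Appendix B], and let $s:=\sqrt{(1-c^2)+\theta+(1-c)}$. For all $R,\eta>0$,*

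$$\ln\mathcal N(B_R,\eta)\le N\ln\Big(1+\frac{8R}\eta\Big)+D\ln\Big(1+\frac{8sR}\eta\Big). \tag{9}$$

*Proof:* See Appendix A. □

The number $s\le\sqrt3$ decreases to $0$ as $\sigma\to\infty$, so the bound (9) is non-increasing in $\sigma$. For $R\ge2\eta$, its limit is $O(N\ln(R/\eta))$ as $\sigma\to\infty$ and $O(N^25^N\ln(R/\eta))$ as $\sigma\to0$. This recovers [1, Theorem 4].

## III. Consistency in a Semi-Parametric Framework

Friction is modeled in [1] by unpenalized continuous functions $\phi_1,\dots,\phi_B$. Let $V:=\mathcal H_{pol}+\operatorname{span}\{\phi_j\}$. Let $(x_i,y_i)$ be independent copies of $(x,y)$, in which $x\in\mathcal X$ has law $\rho$ and $y$ is bounded. The estimate $f_m=h+\sum_jb_j\phi_j$ minimizes

$$\frac1m\sum_{i=1}^m\Big(h(x_i)+\sum_jb_j\phi_j(x_i)-y_i\Big)^2+\gamma_m\|h\|^2_{\mathcal H_{pol}} \tag{10}$$

over $h\in\mathcal H_{pol}$ and $b\in\mathbb R^B$, with $\gamma_m\ge0$.

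**Theorem 3**

*Let $f_*$ minimize $\mathbb E(f(x)-y)^2$ over $V$. If $\gamma_m\to0$, then almost surely $f_m\to f_*$ in $\mathcal L^2(\rho)$. If, in addition, no nonzero element of $V$ vanishes $\rho$-almost everywhere, the convergence holds in every norm on $V$.*

*Proof:* The $\rho$-null elements of $V$ form a finite-dimensional space, so almost surely all of them vanish at every sample. Modulo these, write $f_m-f_*=w_m\cdot u$, in which $u$ lists an $\mathcal L^2(\rho)$-orthonormal basis of $V$. Fix a decomposition of $f_*$ with component $h_*\in\mathcal H_{pol}$. Comparing (10) at $f_m$ and at $f_*$ gives

$$w_m^TG_mw_m\le2\,w_m\cdot v_m+\gamma_m\|h_*\|^2_{\mathcal H_{pol}}, \tag{11}$$

in which $G_m=\frac1m\sum_iu(x_i)u(x_i)^T$ and $v_m=\frac1m\sum_i(y_i-f_*(x_i))u(x_i)$. The residual $y-f_*(x)$ is orthogonal to $V$, so the strong law of large numbers gives $G_m\to I$ and $v_m\to0$. Then (11) forces $w_m\to0$. The last assertion follows from the equivalence of norms in finite dimension. □

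Suppose that $y$ is the sum of a rigid-body torque, friction in $\operatorname{span}\{\phi_j\}$, and noise of zero conditional mean. By Theorem 1, $f_*$ can then be taken to be the noiseless torque.

Theorem 3 is a variant of [1, Theorem 5], not a restatement. We claim no rate, and we require $\gamma_m\to0$ because a fixed penalty generally leaves a bias.

## IV. Discussions

The two invariants have mechanical meanings. Frequency is preserved because the Euler-Lagrange operator does not depend on where the zero of each joint is placed. Weight is preserved because the operator does not depend on the unit of time. Accelerations and products of velocities, which [1] and [2] track separately, together make up all monomials of weight two. This is why the proof never needs to know which of them occur, or with what coefficients.

The count extends to prismatic joints. For such a joint, replace $e^{\mathrm i\nu_jq_j}$ by $q_j^{\nu_j}$ with $\nu_j\ge0$. The matrix $A_j$ is affine in $q_j$, exponents still add under multiplication, and differentiation never raises them. The rules for weight are unchanged. Hence each torque is a combination of terms of weight 2 with $|\nu|\le2$ and terms of weight 0 with $|\nu|\le1$, which yields [2, Proposition 1]. The constant must now be retained, because a vertical slider carries a constant gravitational load. We make no claim about closed loops, whose Lagrangians in independent coordinates need not lie in $\mathcal H_T\oplus\mathcal H_U$.

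## V. Conclusion

The structured RKHS of [1] is determined by frequency and weight, and the Euler-Lagrange operator preserves both. This proves the inclusion theorem for the entire space $\mathcal H_T\oplus\mathcal H_U$ without deriving the equations of motion.

## Appendix A (Proof of Theorem 2)

A Euclidean ball of radius $R$ in $\mathbb R^d$ has an $\varepsilon$-net with at most $(1+2R/\varepsilon)^d$ points [11, Corollary 4.2.13]. Suppose that $\|\Phi(x)\|\le a$ on $\mathcal X$ and that the components of $\Phi$ span a space of dimension at most $d$. Projecting $w$ onto the span of the vectors $\Phi(x)$, which also has dimension at most $d$, does not change $w\cdot\Phi$. By the Cauchy-Schwarz inequality, $\{w\cdot\Phi:\|w\|\le R\}$ therefore has an $\varepsilon$-net in $C(\mathcal X)$ of size at most

$$(1+2aR/\varepsilon)^d. \tag{A1}$$

Split $k_{pol}=c^2k_{\ddot q}+k'$, in which

$$k'=k_{\ddot q}(k_{\psi\sigma}-c)(k_{\psi\sigma}+c)+\theta k_{\dot q\otimes\dot q}k_{\psi\sigma}^2+(k_{\psi\sigma}-c). \tag{A2}$$

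The kernel $c^2k_{\ddot q}$ has a feature map $\Phi_0$ with $N$ components and $\|\Phi_0\|\le1$. Subtracting $c$ from $k_{\psi\sigma}$ only deletes its constant feature, so $k'$ has a finite feature map $\Phi'$ with components in $\mathcal H_{pol}$. Because $k_{\psi\sigma}(x,x)=1$, we have $\|\Phi'(x)\|^2=k'(x,x)\le s^2$.

Every $f\in B_R$ equals $w_0\cdot\Phi_0+w'\cdot\Phi'$ with $\|w_0\|,\|w'\|\le R$. Apply (A1) with $\varepsilon=\eta/4$ to the two parts, taking $(a,d)=(1,N)$ and $(a,d)=(s,D)$. The balls of radius $\eta/2$ around the sums of net points cover $B_R$. Discard those that miss $B_R$, move each remaining center to a point of $B_R$ in its ball, and double the radius. This gives (9). □
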